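# A Dutch Race for Strategic Regression: Flat-Wage Guarantees in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys $T$ regression labels from $N$ workers at a flat wage. Each worker chooses a hidden effort that sets the variance of his label noise. Labels are bounded, and workers cannot otherwise alter them or pay one another. The learner never sees a true label, and her only instrument is the choice of who gets the next task. Liu and Chen showed that this instrument can make a target effort *one* approximate equilibrium. We give an assignment rule, the Dutch race, with a guarantee in *every* equilibrium, even if workers watch each other and coordinate. The rule knows neither the regression function nor the workers' abilities, and it uses no bids or bonuses.

Suppose that $k\ge2$ workers can attain noise variance $v$ at the going wage, and that they know $v$, their own abilities and the second moment of the true labels. For fixed $k$ and wage, every $\pi$-Bayesian Nash equilibrium then has expected average noise variance at most $v+\tilde O(\sqrt{N/T}+\pi^{1-1/k})$. For $N=k$ we prove a lower bound that matches this up to logarithmic factors. It applies to all flat-wage mechanisms that buy one label in each of $T$ rounds. For workers who know nothing about the true labels, a warm-up phase gives the upper bound with an extra $\tilde O((N/T)^{1/3})$.

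## 1 Introduction

Training data are often bought from workers whose care cannot be checked. Many of these workers are paid by the piece and hope to be hired again. It is natural to ask how much effort this hope alone can buy.

Liu and Chen [11] posed the question for regression. Their mechanism, SR-UCB, pays a flat wage and selects workers by an optimistic index of agreement with their peers. For linear and certain parametric models, a target effort is an $O(\sqrt{\log T/T})$-Bayesian Nash equilibrium (BNE). However, as they observe, universal shirking is an approximate equilibrium of the same order. Their remedy is analyzed only against a common constant effort level, and long-lived workers have many other ways to coordinate. They can take turns, build a reputation and then spend it, or punish a colleague who works too hard. The learner therefore has no assurance about the data she will actually receive. The main results of [11] also require her to know how effort translates into accuracy.

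We show that future work suffices to give this assurance, and we determine how strong the assurance can be. Our mechanism announces a performance standard, initially very strict, and offers the job to the workers in turn. A worker keeps the job for as long as he meets the standard. When everyone has failed, the standard is relaxed slightly. A worker who leaves a cartel by keeping the job cannot be punished, because no other worker is hired again. Our contributions, all in the effort model of [11], are as follows.

- **Every equilibrium is good.** Suppose $k\ge2$ workers can break even at variance $v$ and know the expected score this variance produces. For fixed $k$ and wage, every $\pi$-BNE has excess variance $\tilde O(\sqrt{N/T}+\pi^{1-1/k})$ (Theorem 1). Workers may observe all past efforts and use a mediator, and the other $N-k$ workers need not be rational. The result also holds without a deadline.
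- **Both exponents are optimal.** On a simple instance with $k$ workers and $T$ rounds, every flat-wage mechanism that hires one worker per round has a $\pi$-BNE with excess variance $\Omega(T^{-1/2}+\pi^{1-1/k})$, for $\pi\le1$ (Theorem 3). This holds even for a learner who knows the instance and sees the true labels.
- **The learner needs almost no information.** The regression function can be any bounded function, and the effort curves are arbitrary. If identical workers know the labels' second moment and may quote their own piece rates, every exact equilibrium comes within $\tilde O(\sqrt{N/T})$ of the best tradeoff between variance and cost under full information (Corollary 3).

## 2 Related work

The effort model comes from Cai, Daskalakis and Papadimitriou [5], who use payments that depend on the reports. Liu and Chen [11] replace these payments with repeated selection. We keep their flat wage and their benchmark, the variance at which the second-best worker breaks even.

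Several later papers study strategic arms. Braverman et al. [4] show that algorithms with low adversarial regret admit collusive approximate equilibria. They also give a second-price mechanism, which reads bids from the amounts that arms pass on. Ben Yahmed et al. [2] obtain total regret $\tilde O(\sqrt{NT})$ against the second-best arm at a dominant-strategy equilibrium, using terminal bonuses. In both papers an arm chooses the number that the learner sees, while our workers control only its distribution. In [7, 10], each arm fixes its strategy parameter once.

The closest result is that of Esmaeili, Shin and Slivkins [6], who exclude bad asymptotic equilibria for a class of algorithms that includes UCB. That theorem assumes a publicly known top performance level, sufficiently many arms that attain it, and arms that see neither each other nor the round number. Theorem 1 needs only two competitors, allows full mutual observation and gives optimal exponents.

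Our tools have classical sources. The dismissal rule is a statistical review in the style of Radner [13]. The choice between keeping and passing the job resembles a Dutch auction and Rosenthal's centipede game [14]. Our deviations are a dynamic version of the uniform upward deviations of Bergemann, Brooks and Morris [3]. Jann and Schottmüller [8] show that correlation does not raise prices in one-shot Bertrand competition. The exponent $1-1/k$ appears in the approximate Bertrand equilibria of Baye and Morgan [1], and our lower bound uses a perturbation like that of Janssen and Rasmusen [9]. What we add is that no flat-wage mechanism can beat this exponent, and that it can be attained in a repeated game with hidden actions.

## 3 Formulation

The learner buys one label in each round $t=1,\dots,H$. Fix an integer $T\ge3$. The horizon is either *fixed*, with $H=T$, or *open-ended*. In the second case the process stops after each round with probability $1/T$, independently of everything else. This is the infinite game with discount factor $1-1/T$. In both cases $\mathbb E H=T$. Logarithms are natural, and $\tilde O$ hides powers of $\log T$.

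Tasks $(x_t,y_t)$ are drawn i.i.d. from a distribution unknown to the learner, with regression function $f(x)=\mathbb E[y\mid x]$. She sees $x_t$ but never $y_t$.

**Agent model.** The selected worker $i=i_t$ sees $x_t$ and chooses an effort $e_t$ from a set $E_i\subseteq[0,\bar e]$ containing $0$. The learner receives $\tilde y_t=y_t+z_t$. Given the past, the task and the effort, $z_t$ has mean zero and variance $\sigma_i(e_t)$. Both $y_t$ and $\tilde y_t$ lie in $[-\frac12,\frac12]$. The worker is paid $w>0$ and earns profit $w-e_t$. Workers maximize expected total profit. They know the curves $\sigma_i$, and the learner does not. There are no side payments and, as in [11], no fabricated labels.

**Learner's objective.** The *break-even variance* of worker $i$ is $v_i=\min\{\sigma_i(e):e\in E_i,\ e\le w\}$, which we assume is attained. Let $v_{(k)}$ be the $k$-th smallest of these. The learner commits to an assignment rule and wants to keep the excess variance
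$$\mathrm{Reg}(v)=\frac1T\,\mathbb E\sum_{t\le H}\big(\sigma_{i_t}(e_t)-v\big)$$
small, in particular for $v=v_{(2)}$. Section 6.2 adds payments to the objective.

## 4 The Dutch race: A general template

Fix any predictor $\tilde f$ with values in $[-\frac12,\frac12]$. The choice $\tilde f\equiv0$ is allowed. Give the label of round $t$ the *score* $Y_t=(\tilde y_t-\tilde f(x_t))^2$, so that lower is better. Effort $e$ produces expected score $m+\sigma_i(e)$, where $m=\mathbb E(y-\tilde f(x))^2$. The learner does not know $m$, so a high score may reflect either hard tasks or lazy workers.

We use only the following structure. Worker $i$ has a set of actions. Action $a$ has a *loss* $q_i(a)$ and a *profit* $\varphi_i(a)$, where $\varphi_i$ is bounded. An initial state, possibly random, determines an offset $m$ with $m+q_i(a)\in[0,1]$ for all $i$ and $a$. Let $\mathcal F_t$ record the state, everything before round $t$, and whether round $t$ takes place. Write $q_t$ for the loss of the action taken in round $t$. Under every strategy profile, the score $Y_t\in[0,1]$ satisfies
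$$Y_t=m+q_t+\xi_t,\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0.\tag{4.1}$$
We define $\mathrm{Reg}(v)=\frac1T\mathbb E\sum_{t\le H}(q_t-v)$. Section 3 is the case $q_i=\sigma_i$ and $\varphi_i(e)=w-e$.

Let $R_t$ be the expected number of remaining rounds at the start of round $t$. It equals $T-t+1$ for the fixed horizon and $T$ for the open-ended one. Set
$$\kappa=4\sqrt{\log T},\qquad \eta=\frac1{9\log T},\qquad c=\frac{3\kappa\sqrt N}{\eta},\qquad h_t=\min\Big\{1,\frac c{\sqrt{R_t}}\Big\}.$$

---

**Algorithm 1** The Dutch race

Set $s_0=0$. Run cycles $j=1,2,\dots$ until the horizon ends.

**Step 1.** In the first round $t_j$ of cycle $j$, announce the standard $s_j=\min\{1,\ s_{j-1}+h_{t_j}\}$.

**Step 2.** Give workers $1,\dots,N$ one *tenure* each, in this order. During his tenure a worker receives every task. He is dismissed at the first $n$ for which the $n$ scores of this tenure satisfy
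$$\sum(Y_t-s_j)>\kappa\sqrt n .$$

---

Three features of the rule are worth noting. (1) Its only parameters are $N$ and the horizon. The rising standard absorbs the unknown $m$. (2) An incumbent is never displaced because a rival looks better. This removes the means of retaliation that an index policy provides. (3) Any statistical test tolerates some shirking. The step $h_t$ is chosen so that the shirking tolerated in a cycle is at most a fraction $\eta$ of what the step itself concedes over the remaining rounds. We have not optimized the constants.

### 4.1 Solution concept

A worker observes at least the standard and his own assignments and actions. He may also receive any signals about the state and the past, including other workers' efforts. Workers may exchange messages and consult a mediator. Nobody sees future tasks, future noise or the random stopping time in advance.

**Definition 1.** A strategy profile is a *$\pi$-BNE* if no worker can raise his expected total profit by more than $\pi T$ by changing his own strategy.

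This is the notion of [11], extended to history-dependent strategies. We impose no refinement, so equilibria supported by non-credible threats are included. Exact equilibria exist whenever the game is finite. Corollary 2 gives an explicit approximate equilibrium for a continuum of efforts.

## 5 Guarantees in every equilibrium

### 5.1 Upper bound

**Assumption 1.** *There are numbers $v$, $w>0$ and $u\ge0$, and a set $K$ of $k\ge2$ workers, called competitors, with the following properties.*

*(a) Each competitor has an action with loss at most $v$ and nonnegative profit.*

*(b) Each competitor has an action with profit at least $w$.*

*(c) Each competitor $i$ knows a number $b_i$ before round 1. With probability at least $1-T^{-4}$, all these numbers lie in $[m+v,\ m+v+u]$.*

In the regression model, (a) holds with $v=v_{(k)}$ and (b) holds with zero effort. Part (c) says that competitors can tell, to accuracy $u$, which standard corresponds to variance $v$. Section 6.1 shows how to arrange this.

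**Theorem 1.** *Under Assumption 1, for either horizon and every $\pi\ge0$, every $\pi$-BNE of the Dutch race satisfies*
$$\mathrm{Reg}(v)\le C\left(\sqrt{\frac NT}\,\log^3T+\Big[u+\Big(\frac{k\pi}{w}\Big)^{1-1/k}\Big]\log T\right),$$
*where $C$ is an absolute constant. The equilibrium condition is needed only for the competitors.*

The mechanism does not depend on $v$, $k$, $u$ or $\pi$, so the bound holds for all valid choices at once.

For intuition, ignore noise and suppose that profit per task equals the *slack*, the amount by which the standard exceeds $m+v$. Let $S(L)$ be the expected number of rounds with slack at least $L$. When the slack reaches $L$, each competitor in turn can keep the job and collect $L\,S(L)$. If they follow their strategies instead, they share at most $L\,S(L)+\int_L^1S$. Exact equilibrium thus requires
$$(k-1)\,L\,S(L)\le\int_L^1S(L')\,dL'\qquad\text{for all }L>0,$$
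which forces $S=0$.

This inequality amplifies errors. For $k=2$, an additive error of $\sqrt T$, the usual size of sampling noise, would permit a total loss of $T^{3/4}$. The proof therefore charges the tolerance of the test to the slack itself, which turns it into a small multiplicative error. It then bounds a moment of the slack of order just above $k/(k-1)$.

The race also competes with any single reliable worker, as an ordinary bandit algorithm would.

**Theorem 2.** *Suppose some worker only takes actions with loss at most $v$. Then, for either horizon and any behavior of the others, $\mathrm{Reg}(v)=O(\sqrt{N/T}\log^{3/2}T)$.*

### 5.2 Lower bound

Consider $N=k\ge2$ identical workers with efforts in $\{0,w\}$, each observing only his own effort. The true label is always $0$. A worker's label is nonzero with probability $\frac12$ at effort $0$ and $\frac14$ at effort $w$. A nonzero label is $\pm\frac12$ with a uniform sign. Thus $\sigma(0)=\frac18$ and $\sigma(w)=\frac1{16}$, and Assumption 1 holds with $v=\frac1{16}$ and $u=0$.

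A *flat-wage mechanism* is any randomized rule that selects one worker in each of $T$ rounds and pays him $w$. It may depend on the instance and on all past labels. It may also exchange a bounded number of messages, from finite alphabets, with the workers.

**Theorem 3.** *On this instance, every flat-wage mechanism has the following properties.*

*(a) It has an exact equilibrium, and every exact equilibrium has $\mathrm{Reg}(v)\ge\frac1{112\sqrt T}$.*

*(b) Whenever $0<k\pi/w\le4^{-k}$, it has a $\pi$-BNE with $\mathrm{Reg}(v)\ge\frac1{32}(k\pi/w)^{1-1/k}$.*

Fix $N=k$ and $w$, take $u=0$, and let $\pi\in[0,1]$. The set of $\pi$-BNE grows with $\pi$. Theorems 1 and 3 therefore show that the best guarantee a flat-wage mechanism can offer, over all instances and all $\pi$-BNE, is
$$\tilde\Theta\big(T^{-1/2}+\pi^{1-1/k}\big).$$
At the tolerance $\pi=\sqrt{\log T/T}$ used in [11], this is $\tilde\Theta(T^{-1/4})$ for two workers and $\tilde\Theta(T^{-1/3})$ for three.

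## 6 Regression with unknown σ

### 6.1 A flat wage

We now return to the model of Section 3, with a fixed horizon and $N\le T$. Workers who do not know $m$ can be calibrated by a warm-up before the $T$ rounds of the race. Warm-up rounds count toward both profits and regret, and we still normalize by $T$.

**Corollary 1.** *For every $2\le k\le N$, every $\pi$-BNE satisfies*
$$\mathrm{Reg}(v_{(k)})=O\Big(\sqrt{N/T}\log^3T+(k\pi/w)^{1-1/k}\log T+\Gamma\Big)$$
*in each of the following cases.*

*(a) The function $f$ is arbitrary and the workers know $\mathbb Ey^2$. No warm-up is needed, and $\Gamma=0$.*

*(b) The model is linear, $f(x)=\theta^\top x$, with $x$ uniform on the unit ball of $\mathbb R^d$ and $d\le T$. The workers know $\sigma_z=\mathbb E(y-f(x))^2$ but need not know $\theta$. With a warm-up, $\Gamma=\sqrt{d/T}\log^2T$.*

*(c) The function $f$ is arbitrary. The workers see their own scores but need know nothing about the task distribution. With a warm-up, $\Gamma=(N/T)^{1/3}\log^{3/2}T$.*

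We do not know whether the rate in (c) is optimal.

For identical workers, we recover the existence result of [11], up to a logarithmic factor, for arbitrary $f$. We also obtain approximate uniqueness of the effort level.

**Corollary 2.** *Let $N\ge2$ workers share a convex differentiable curve $\sigma$ on $[0,\bar e]$, with $w\le\bar e$ and $\sigma'(w)<0$. Run the race without a warm-up.*

*(a) Always exerting effort $w$ is an $O\big(\sqrt{N/T}\log^{3/2}T/|\sigma'(w)|\big)$-BNE.*

*(b) If $\sigma$ is $\nu$-strongly convex, every $\pi$-BNE satisfies*
$$\frac\nu{2T}\,\mathbb E\sum_t(e_t-w)^2\le\mathrm{Reg}(\sigma(w))+N\pi|\sigma'(w)|.$$

### 6.2 Letting workers quote the wage

A learner who weighs accuracy against cost would like to minimize variance plus $\lambda$ times payment, for some $\lambda>0$. The right wage then depends on the unknown curves. The race can find it for her. Before each task, let the incumbent quote a price $w_t\in[0,W]$, where $W=\bar e+1$. He is paid this price whatever his label turns out to be. Run the race on the scores $(Y_t+\lambda w_t)/(1+\lambda W)$.

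Let $V_i=\min_{e\in E_i}\{\sigma_i(e)+\lambda e\}$, assumed attained, and let $V_{(k)}$ be the $k$-th smallest of these values.

**Corollary 3.** *If the workers know $m$, then for every $2\le k\le N$, every $\pi$-BNE satisfies*
$$\frac1T\,\mathbb E\sum_t\big(\sigma_{i_t}(e_t)+\lambda w_t\big)\le V_{(k)}+(1+\lambda W)\cdot O\Big(\sqrt{N/T}\log^3T+(k\pi)^{1-1/k}\log T\Big).$$

For identical workers, no scheme that leaves them nonnegative expected profit can go below $V_{(k)}$, even if the learner knows $\sigma$ and can dictate effort.

## 7 Computation and privacy

Apart from evaluating the score, the race takes constant time per round. It stores only the round, the standard, the incumbent, a count and a running sum.

The race can also be run in public while protecting individual labels. Following randomized response [15], replace $Y_t$ with a random bit of mean
$$\frac1{1+e^\varepsilon}+Y_t\tanh\frac\varepsilon2 .$$

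**Corollary 4.** *Let $\tilde f$ be fixed in advance. The sequence of all bits, standards and assignments is $(\varepsilon,0)$-differentially private with respect to changing one label while the others stay fixed. Theorems 1 and 2 continue to hold, with their bounds divided by $\tanh(\varepsilon/2)$.*

Taking $\varepsilon=1/\log T$, as in [11], costs one logarithmic factor. Releasing a fitted model would need separate protection.

# APPENDIX

## 8 Proofs for Section 5

### 8.1 Notation and properties of the test

Put $b=m+v$. Theorems 1 and 2 both provide an action with loss at most $v$. Hence $b\ge0$, and every action satisfies $q_i(a)-v\le1-b\le1$.

Define the *level* of cycle $j$ as $\ell_j=s_j-b$. Then $\ell_0\le0$ and $\ell_j\le1$. For a round $t$ in cycle $j$, the *slack* is $\Delta_t=\max\{\ell_j,0\}$. Sums over $j$ range over the cycles that start.

Let $n_{ij}$ be the length of worker $i$'s tenure in cycle $j$. The horizon may cut it short or make it zero. Let $n_j=\sum_in_{ij}$ and $r_j=H-t_j+1$, so that $n_j\le r_j$. For both horizons, $h_t$ is nondecreasing and $\mathbb E[r_j\mid\mathcal F_{t_j}]=R_{t_j}$.

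For a process $Z$ and $p\ge1$, write
$$\|Z\|_p=\Big(\frac1T\,\mathbb E\sum_{t\le H}|Z_t|^p\Big)^{1/p}.$$
Since $\mathbb EH=T$, this is the $L^p$ norm of a probability measure. Direct summation gives
$$T^{-1/2}\le h_1\le\|h\|_1\le\frac{2c}{\sqrt T},\qquad \|h\|_2^2\le\frac{c^2(1+\log T)}T.\tag{8.1}$$

Call an event *rare* if its probability is $O(T^{-4})$, with an absolute constant. Since $\mathbb EH^2\le2T^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E[H\,1_B]=O(1/T)\qquad\text{for every rare event }B.\tag{8.2}$$

Finally, define the *tolerances* $D_{ij}=3\kappa\sqrt{n_{ij}}\,1(s_j<1)$ and $D_j=\sum_iD_{ij}$. By Cauchy–Schwarz and the definition of $c$,
$$D_j\le\eta c\sqrt{n_j}\,1(s_j<1).\tag{8.3}$$

**Lemma 1.** *Under every strategy profile there is an event $G$, whose complement is rare, on which $H\le T^2$ and the following hold.*

*(a) A tenure in cycle $j$ throughout which $\mathbb E[Y_t\mid\mathcal F_t]\le s_j$ does not end in dismissal.*

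*(b) Over the tenure of worker $i$ in cycle $j$, we have $\sum(q_t-v)\le n_{ij}\ell_j+D_{ij}$.*

*Proof.* Let $\zeta_t=Y_t-\mathbb E[Y_t\mid\mathcal F_t]$, and set $\xi_t=\zeta_t=0$ for $t>H$. Both are martingale differences bounded by 1 in absolute value. Let $G$ be the event that $H\le T^2$ and that every interval $I\subseteq\{1,\dots,T^2\}$ satisfies
$$\sum_{t\in I}\zeta_t\le\kappa\sqrt{|I|},\qquad \sum_{t\in I}\xi_t\ge-\kappa\sqrt{|I|}.$$
By Azuma's inequality, each of these at most $2T^4$ inequalities fails with probability at most $e^{-\kappa^2/2}=T^{-8}$. Also $\Pr[H>T^2]\le e^{-T}$. So $G^c$ is rare.

In the situation of (a), $Y_t-s_j\le\zeta_t$, so the test never triggers on $G$.

For (b), if $s_j=1$ then $q_t-v\le1-b=\ell_j$ in every round. Otherwise let $n=n_{ij}\ge1$. The worker was not dismissed after $n-1$ tasks, so $\sum(Y_t-s_j)\le\kappa\sqrt n+1$. By (4.1), $q_t-v=\ell_j+(Y_t-s_j)-\xi_t$. Summing gives at most $n\ell_j+2\kappa\sqrt n+1\le n\ell_j+3\kappa\sqrt n$. ∎

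### 8.2 Charging the tolerance to the slack

**Lemma 2.** *Under every strategy profile and for every $p\ge1$,*
$$\frac1T\,\mathbb E\sum_{j:\ell_j>0}D_j\,\ell_j^{p-1}\le\eta\big(\|\Delta\|_p^p+\|h\|_p^p\big).$$

*Proof.* If $s_j<1$, then $\ell_j-\ell_{j-1}=c/\sqrt{R_{t_j}}$. By (8.3), $n_j\le r_j$ and Jensen's inequality,
$$\mathbb E[D_j\mid\mathcal F_{t_j}]\le\eta c\sqrt{R_{t_j}}=\eta\,\mathbb E\big[(\ell_j-\ell_{j-1})\,r_j\mid\mathcal F_{t_j}\big].$$
If $s_j=1$, then $D_j=0$, and the left side is again at most the right side. Since $\ell_j$ is $\mathcal F_{t_j}$-measurable,
$$\mathbb E\sum_{j:\ell_j>0}D_j\ell_j^{p-1}\le\eta\,\mathbb E\sum_{j:\ell_j>0}r_j(\ell_j-\ell_{j-1})\ell_j^{p-1}.$$

We bound the last sum pathwise. The first cycle of positive level has $\ell_j\le\ell_j-\ell_{j-1}\le h_{t_j}$. Its term is at most $r_jh_{t_j}^p\le\sum_{t\le H}h_t^p$, because $h$ is nondecreasing. Each later term is at most $r_j(\ell_j^p-\ell_{j-1}^p)$. By summation by parts, these add up to at most
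$$\sum_jr_j\big((\ell_j)_+^p-(\ell_{j-1})_+^p\big)=\sum_{t\le H}\Delta_t^p.\qquad∎$$

**Lemma 3.** *Under every strategy profile, $\mathrm{Reg}(v)\le2\|\Delta\|_1+2\|h\|_1+O(T^{-2})$.*

*Proof.* By (8.2), the event $G^c$ contributes $O(T^{-2})$. On $G$, Lemma 1(b) gives
$$\sum_t(q_t-v)\le\sum_j(n_j\ell_j+D_j).$$
By Lemma 2 with $p=1$, the cycles of positive level contribute at most $T\big((1+\eta)\|\Delta\|_1+\eta\|h\|_1\big)$ in expectation. A cycle with $\ell_j\le0$ and $s_j=1$ contributes at most zero.

The remaining cycles form an initial segment $1,\dots,J$, and $J\le T^2$ on $G$. Suppose $J\ge1$. Then $h_1=c/\sqrt T$, and each of these cycles raised the standard by at least $h_1$. Hence $\ell_{J-r}\le-rh_1$ for $0\le r<J$.

By (8.3), cycle $J$ contributes at most $\eta c\sqrt H$, whose expectation is at most $\eta Th_1$. For $r\ge1$, cycle $J-r$ contributes at most
$$\max_{n\ge0}\big(\eta c\sqrt n-rh_1n\big)=\frac{\eta^2c^2}{4rh_1}=\frac{\eta^2Th_1}{4r}.$$
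The expected total from these cycles is at most $Th_1\big(\eta+\eta^2(1+2\log T)/4\big)\le T\|h\|_1$. ∎

### 8.3 Keeping the job

The next lemma is the only place in the upper bound where equilibrium is used.

**Lemma 4.** *Let $\delta=k(\pi/w+C_0T^{-2})$, for a suitable absolute constant $C_0\ge1$. Under the hypotheses of Theorem 1, every $L\in(0,1]$ satisfies*
$$k\,\mathbb E\,\#\{t\le H:\Delta_t\ge L+u+h_t\}\le\frac1L\,\mathbb E\sum_{j:\ell_j\ge L}(n_j\ell_j+D_j)+\frac{T\delta}L.$$

*Proof.* Fix $i\in K$. For $x\ge0$, let $g(x)$ be the supremum of the mean profit over finitely supported lotteries on his actions with mean loss at most $v+x$. Mixing lotteries shows that $g$ is concave. Assumption 1 gives $g(0)\ge0$ and $g(1)=\sup\varphi_i\ge w$. Thus $g(x)/x$ is nonincreasing, and
$$g(x)\le\frac xL\,g(L)\ \text{ for }x\ge L,\qquad g(L)\ge L\,g(1)\ge Lw.\tag{8.4}$$

Let $A$ be the event in Assumption 1(c). Let $\tau$ be the first round in which $i$ begins a tenure with a standard of at least $b_i+L$. He can recognize this round when it arrives. Put $M=H-\tau+1$, and $M=0$ if there is no such round.

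*Profit in equilibrium.* On $G\cap A$, each of his tenures from $\tau$ on has level $\ell_j\ge L$. By Lemma 1(b), the empirical distribution of his actions in such a tenure has mean loss at most $v+\ell_j+D_{ij}/n_{ij}$. His profit in that tenure is therefore at most
$$n_{ij}\,g\Big(\ell_j+\frac{D_{ij}}{n_{ij}}\Big)\le\frac{g(L)}L\,(n_{ij}\ell_j+D_{ij}).$$
Outside $G\cap A$, his profit from $\tau$ on is at most $g(1)H$. Write
$$Q_i=\mathbb E\sum_{j:\ell_j\ge L}(n_{ij}\ell_j+D_{ij}).$$
By (8.2), his expected profit from $\tau$ on is at most $g(L)Q_i/L+O(g(1)/T)$.

*Profit from a deviation.* Choose a lottery with mean loss at most $v+L$ and mean profit $\rho>0$. Let $i$ follow his strategy, including its messages, before round $\tau$. From $\tau$ on, let him draw each action independently from this lottery. Play before $\tau$ is unchanged, and so is the law of $M$.

On $A$, his conditional expected score from $\tau$ on is at most $b+L\le b_i+L$, which is at most the standard. Apply Lemma 1(a) to the new profile. Outside a rare event he keeps the job to the end, *whatever the other workers observe or do*. Each round that he works has conditional mean profit $\rho$. His expected profit from $\tau$ on is therefore at least $\rho\,(\mathbb EM-O(1/T))$.

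*Comparison.* The deviation gains at most $\pi T$. Letting $\rho\to g(L)$, we obtain
$$g(L)\,\mathbb EM\le\frac{g(L)}L\,Q_i+\pi T+O\big(g(1)/T\big).$$
Dividing by $g(L)$ and using (8.4) gives
$$\mathbb EM\le\frac1L\Big(Q_i+\frac{\pi T}w+O(1/T)\Big).\tag{8.5}$$

It remains to bound $M$ from below. Suppose that $A$ holds and that round $t$, in cycle $j$, has $\Delta_t\ge L+u+h_t$. Then
$$\ell_{j-1}\ge\ell_j-h_{t_j}\ge\ell_j-h_t\ge L+u>0.$$
Hence $j\ge2$ and $s_{j-1}\ge b+u+L\ge b_i+L$. Cycle $j-1$ was completed, so $i$ had a tenure in it, and $\tau\le t$. Thus on $A$, the number of such rounds $t$ is at most $M$. The event $A^c$ adds $O(1/T)$ to their expected number.

Substitute this into (8.5) and sum over $i\in K$. All terms of the $Q_i$ are nonnegative, so $\sum_{i\in K}Q_i\le\mathbb E\sum_{j:\ell_j\ge L}(n_j\ell_j+D_j)$. ∎

### 8.4 Proof for Theorem 1

*Proof.* Since $\mathrm{Reg}(v)\le1$, we may assume $N\le T$. Define $p$ by
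$$k\,(1-1/p)=1+3\eta.$$
As $\eta\le1/9$ and $k\ge2$, we have $1<p\le3$.

Multiply the inequality of Lemma 4 by $L^{p-1}/T$ and integrate over $L\in(0,1]$. All levels are at most 1, so Tonelli's theorem gives
$$\frac kp\,\big\|(\Delta-u-h)_+\big\|_p^p\le\frac1{p-1}\Big(\|\Delta\|_p^p+\frac1T\,\mathbb E\sum_{j:\ell_j>0}D_j\ell_j^{p-1}+\delta\Big).$$
By Lemma 2 and the choice of $p$,
$$(1+3\eta)\,\big\|(\Delta-u-h)_+\big\|_p^p\le(1+\eta)\|\Delta\|_p^p+\eta\|h\|_p^p+\delta.$$

Take $p$-th roots, using the subadditivity of $x\mapsto x^{1/p}$. Together with Minkowski's inequality, this yields
$$\|\Delta\|_p\le\big\|(\Delta-u-h)_+\big\|_p+u+\|h\|_p\le\Big(\frac{1+\eta}{1+3\eta}\Big)^{1/p}\|\Delta\|_p+u+2\|h\|_p+\delta^{1/p}.$$
The coefficient of $\|\Delta\|_p$ on the right is at most $(1-3\eta/2)^{1/3}\le1-\eta/2$. Since $\|\Delta\|_p$ is finite,
$$\|\Delta\|_1\le\|\Delta\|_p\le\frac2\eta\big(u+2\|h\|_p+\delta^{1/p}\big).\tag{8.6}$$

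We estimate the last two terms, using $T^{3\eta}=e^{1/3}$. First, $1/p=1-1/k-3\eta/k$, while $\delta\ge T^{-2}$ and $k\le T$. Hence
$$\delta^{1/p}\le e^{1/3}\,\delta^{1-1/k}=O\big((k\pi/w)^{1-1/k}+T^{-1/2}\big).$$
Second, if $p\le2$ then $\|h\|_p\le\|h\|_2$. If $p>2$, then $h\le1$, $2/p\ge1-3\eta$ and (8.1) give
$$\|h\|_p\le\|h\|_2^{2/p}\le\|h\|_2^{1-3\eta}\le e^{1/6}\|h\|_2.$$
In both cases $\|h\|_p=O(\sqrt{N/T}\log^2T)$ by (8.1). Insert these estimates into (8.6) and apply Lemma 3. ∎

### 8.5 Proof for Theorem 2

*Proof.* Consider the first cycle $j\ge1$ with $\ell_j\ge0$, if there is one. Its level is at most $h_{t_j}$. By Lemma 1(a), on $G$ the reliable worker is not dismissed in this cycle, so no later cycle starts. Thus $\Delta_t\le h_t$ for all $t$ on $G$, and $\|\Delta\|_1\le\|h\|_1+O(T^{-2})$. Lemma 3 and (8.1) finish the proof. ∎

### 8.6 Proof for Theorem 3

*Proof.* The mechanism induces a finite game, so an exact equilibrium exists by Nash's theorem. A worker's profit is $w$ times the number of rounds in which he shirks, so it is never negative. Let $\psi$ be the expected fraction of rounds with zero effort. Then $\mathrm{Reg}(v)=\psi/16$, and the workers' expected profits sum to $wT\psi$.

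*(a)* Fix an exact equilibrium and a worker $i$. Let $M_i\le T$ be the number of rounds in which his strategy prescribes effort $w$. Consider the following deviation. In each such round he shirks with probability $\epsilon=T^{-1/2}$, independently, and then continues as if he had worked.

Let $P$ and $P'$ be the laws of the transcript before and after this deviation. In both, the transcript records his prescribed efforts in place of his actual ones. The conditional laws differ only in the labels of those $M_i$ rounds. These labels are nonzero with probability $\frac14$ under $P$ and $\frac{1+\epsilon}4$ under $P'$. The chain rule and the bound of KL divergence by $\chi^2$ divergence give
$$\mathrm{KL}(P\|P')\le\frac{(\epsilon/4)^2}{3/16}\,\mathbb E_PM_i=\frac{\mathbb E_PM_i}{3T}.$$
By the triangle inequality in $\ell_2$ and the bound $\|\sqrt P-\sqrt{P'}\|_{\ell_2}^2\le\mathrm{KL}(P\|P')$,
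$$\big|\sqrt{\mathbb E_PM_i}-\sqrt{\mathbb E_{P'}M_i}\big|\le\sqrt T\,\big\|\sqrt P-\sqrt{P'}\big\|_{\ell_2}\le\sqrt{\mathbb E_PM_i/3}.$$
Hence $\mathbb E_{P'}M_i\ge(1-3^{-1/2})^2\,\mathbb E_PM_i\ge\mathbb E_PM_i/6$.

The deviation earns at least $w\epsilon\,\mathbb E_{P'}M_i$, so his equilibrium profit is at least $w\epsilon\,\mathbb E_PM_i/6$. Since $\sum_i\mathbb E_PM_i=T(1-\psi)$, summing over workers gives $\psi\ge(1-\psi)/(6\sqrt T)$. Therefore $\psi\ge1/(7\sqrt T)$.

*(b)* Measure profits per round. Let $Z_i$ be a pure strategy in which $i$ always shirks. For a mixed profile $\mu$, let $U_i(\mu)\ge0$ be his best-response profit, and set
$$\alpha_i(\mu)=\frac\pi{U_i(\mu)+\pi}.$$
Both are continuous in $\mu$. Map $\mu$ to the set of profiles whose $i$-th component is $\alpha_i(\mu)Z_i+(1-\alpha_i(\mu))\beta_i$, where $\beta_i$ is any mixed best response to $\mu$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

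At the fixed point, worker $i$ earns at least $(1-\alpha_i)U_i\ge U_i-\pi$. So the fixed point is a $\pi$-BNE.

Let $\omega_i$ be the profit of $i$ under $(Z_1,\dots,Z_k)$. Someone is hired in every round, so $\sum_i\omega_i=w$. Worker $i$ can play $Z_i$, and profits are nonnegative, so $U_i\ge\omega_i\prod_{j\ne i}\alpha_j$. Multiply by $\alpha_i$ and sum over $i$. With $\bar U$ the average of the $U_i$, the AM–GM inequality gives
$$k\pi\ge\sum_i\alpha_iU_i\ge w\prod_j\alpha_j\ge w\Big(\frac\pi{\bar U+\pi}\Big)^k.$$
Thus $\bar U+\pi\ge\pi\,(w/(k\pi))^{1/k}$. Since $(w/(k\pi))^{1/k}\ge4$,
$$\psi\ge\frac{k(\bar U-\pi)}w\ge\frac{k\pi}w\Big[\Big(\frac w{k\pi}\Big)^{1/k}-2\Big]\ge\frac12\Big(\frac{k\pi}w\Big)^{1-1/k}.\qquad∎$$

## 9 Proofs for Sections 6 and 7

### 9.1 Proof for Corollary 1

*Proof.* Take $v=v_{(k)}$, and let $K$ consist of $k$ workers with the smallest break-even variances. Treat the history of any warm-up as part of the initial state. The deviations in Lemma 4 begin after the warm-up, so Theorem 1 applies. A warm-up of $n_0$ rounds adds at most $n_0/T$ to the regret. It remains to verify Assumption 1(c), whatever efforts are chosen during the warm-up.

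*(a)* Use $\tilde f\equiv0$, so that $m=\mathbb Ey^2$ and $u=0$.

*(b)* Assign $n_0=\lceil\sqrt{dT}\rceil$ tasks arbitrarily, and put
$$\hat\theta=\frac{d+2}{n_0}\sum_tx_t\tilde y_t.$$
Since $\mathbb E\,xx^\top=I/(d+2)$, the vectors $x_t\tilde y_t-\theta/(d+2)$ are martingale differences of norm at most 1. Pinelis's inequality [12] states that a sum of $n$ such vectors has norm at least $r$ with probability at most $2e^{-r^2/(2n)}$. So with probability at least $1-T^{-4}$,
$$\mathbb E_x\big((\hat\theta-\theta)^\top x\big)^2=\frac{\|\hat\theta-\theta\|^2}{d+2}\le u:=\frac{2(d+2)\log(2T^4)}{n_0}.$$
Let $\tilde f$ be $\hat\theta^\top x$ clipped to $[-\frac12,\frac12]$. Clipping cannot increase the error, so $m\in[\sigma_z,\sigma_z+u]$ on this event. Take $b_i=\sigma_z+v+u$. Here $u=O(\sqrt{d/T}\log T)$.

*(c)* Use $\tilde f\equiv0$, and give each worker $n=\lceil(T/N)^{2/3}\rceil$ tasks. Worker $i$ computes the average $\hat m_i$ of $Y_t-\sigma_i(e_t)$ over his own tasks. Let $\gamma=\sqrt{2\log(2NT^4)/n}$. By (4.1) and Azuma's inequality, with probability at least $1-T^{-4}$ every $\hat m_i$ is within $\gamma$ of $m$. Take $b_i=\hat m_i+v+\gamma$ and $u=2\gamma$. Then $u=O((N/T)^{1/3}\sqrt{\log T})$ and $n_0/T=O((N/T)^{1/3})$. ∎

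### 9.2 Proof for Corollary 2

*Proof.* With $\nu=0$ in the merely convex case, every effort $e$ satisfies
$$\sigma(e)-\sigma(w)\ge|\sigma'(w)|\,(w-e)+\frac\nu2(e-w)^2.\tag{9.1}$$

*(a)* The stated profile gives every worker zero profit. Suppose one worker deviates. Only his rounds contribute to $\mathrm{Reg}(\sigma(w))$, so by (9.1) his expected profit per round is at most $\mathrm{Reg}(\sigma(w))/|\sigma'(w)|$. Some other worker still exerts $w$, so Theorem 2 bounds this quantity.

*(b)* Zero effort guarantees nonnegative profit. In a $\pi$-BNE, therefore, $\frac1T\mathbb E\sum_t(w-e_t)\ge-N\pi$. Average (9.1) over the rounds and take expectations. ∎

### 9.3 Proof for Corollary 3

*Proof.* An action is now a pair $(e,w')$ of an effort and a price. The template (4.1) holds with offset $m/(1+\lambda W)$, loss $(\sigma_i(e)+\lambda w')/(1+\lambda W)$ and profit $w'-e$.

If $e_i^*$ attains $V_i$, the action $(e_i^*,e_i^*)$ has zero profit and loss $V_i/(1+\lambda W)$. The action $(0,W)$ has profit at least 1. Apply Theorem 1 with $v=V_{(k)}/(1+\lambda W)$, $w=1$ and $u=0$, and multiply by $1+\lambda W$. ∎

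### 9.4 Proof for Corollary 4

*Proof.* Each value of each bit has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. Changing one label therefore changes the probability of any bit sequence by a factor of at most $e^\varepsilon$. Standards and assignments are functions of the bits.

The bits satisfy (4.1) with offset $1/(1+e^\varepsilon)+m\tanh(\varepsilon/2)$ and losses $q_i\tanh(\varepsilon/2)$. The hypotheses of Theorems 1 and 2 carry over, with $v$ and $u$ multiplied by $\tanh(\varepsilon/2)$. Apply the theorems and divide by this factor. ∎
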